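\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\sspan}{Span}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
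\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Identity Testing and Recovery of Rational Low-rank Matrices,
Below the Dimension Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations are needed to test whether the form $\vec{x}^\dagger M\vec{y}$ is zero,
when $M$ is an $n\times n$ matrix of rank $\le r$ and both the matrix and the evaluation points are
\textit{rational}. Forbes and Shpilka gave a hitting set of size $(2n-r)r$. This is the dimension of
the variety of such matrices, and is optimal over $\mathbb{C}$. We show that it is not optimal over
$\Q$. Whenever $r/\lg n\to\infty$, the smallest hitting set over $\Q$ has size $(1+o(1))nr$. For
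$r\ll n$ this is half the number of degrees of freedom of $M$. No bound on the entries of $M$ is
assumed, and the same answer holds over all number fields and function fields.

We also obtain \textit{low-rank recovery} from the asymptotically optimal number of evaluations. In
the same range of $r$, we give $(2+o(1))nr$ rank-1 measurements from which every rational matrix of
rank $\le r$ is recovered in deterministic polynomial time. The previous bound was $4r(n-r)$. Our
measurements have polynomial bit-length, and are computed in deterministic polynomial time from any
sufficiently large prime of $\poly(n)$ bits.

Finally, we obtain \textit{rank-metric codes} over $\Q$ that approach the Singleton bound and have
only rank-1 parity checks, as well as maximum rank distance codes whose tensor rank is $1+o(1)$ times
their dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a rational $2\times 2$ matrix $M$ that is promised to have rank $\le 1$. Such a matrix has
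three degrees of freedom, yet two linear tests decide whether it is zero. If
\[M_{0,0}+2M_{1,1}=0\qquad\text{and}\qquad M_{0,1}+M_{1,0}=0\;,\]
then $0=\det M=M_{0,1}^2-2M_{1,1}^2$, and the irrationality of $\sqrt2$ forces $M=0$.

Suppose instead that our only access to $M$ is through evaluations of
$f_M(\vec{x},\vec{y})\eqdef\vec{x}^\dagger M\vec{y}$ at rational points. Then the saving disappears.
Three evaluations are needed, and for $n\times n$ matrices of rank $\le1$ one needs $2n-1$, which is
again the number of degrees of freedom. The question of this paper is whether that remains true for
larger rank. That is, must a set of rational points that detects every non-zero rational $n\times n$
matrix of rank $\le r$ have size close to the dimension $(2n-r)r$?

We show that it need not, and we determine the correct size asymptotically once $r\gg\lg n$. We stress
that the points are fixed in advance and must work for matrices with arbitrarily large entries. For
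matrices of bounded bit-length, one evaluation at very large integers would suffice. Without such a
bound, linear algebra alone forces $nr$ evaluations.

Before stating the results we review the three settings in which the question arises.

\subsection{Polynomial Identity Testing}

A \textit{hitting set} for a class of polynomials is a set of points on which no non-zero member of
the class vanishes identically. Since the work of Heintz and Schnorr~\cite{HS80}, the benchmark for
the size of a hitting set has been the dimension of the class. For the forms $f_M$, with $M$ an
$n\times m$ matrix of rank $\le r$, the dimension is $(n+m-r)r$. Forbes and Shpilka~\cite{FS12}
constructed a hitting set of exactly this size over every large enough field, and over algebraically
closed fields no smaller set exists (see Roth~\cite{Rot91}). Their rank-preserving matrices have since
found many uses, and recent work such as~\cite{GRSZ26} reduces the field size that such matrices need.

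An evaluation of $f_M$ is an inner product of $M$ with a rank-1 matrix. Following~\cite{FS12}, a
hitting set is called \textit{improper} if it may use inner products with arbitrary matrices. Improper
hitting sets are known to depend on the arithmetic of the field. For $n\times n$ matrices, size $nr$ is
achievable over finite fields~\cite{Del78,Gab85}, and over every field with a cyclic extension of
degree $n$, including $\Q$~\cite{Gur94,Rot96,ALR18}. However, these tests amount to $r$
multiplications in a field of degree $n$, and one such multiplication takes at least $2n-1$
products~\cite{Win77}. Converting them to evaluations one at a time thus gives up the entire gain.

\subsection{Low-Rank Recovery}

In \textit{low-rank recovery} (LRR) the goal is to compute $M$ from its measurements. A set of
measurements determines all matrices of rank $\le r$ exactly when it hits all matrices of rank
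$\le2r$. Forbes and Shpilka gave $4r(n-r)$ rank-1 measurements with an efficient recovery algorithm,
by reducing LRR to sparse recovery on each of the $2n-1$ anti-diagonals of $M$. Xu~\cite{Xu18} showed
that $4r(n-r)$ measurements of any kind are necessary over $\mathbb{C}$, and also over $\mathbb{R}$
when $n-r$ is a power of two. About half as many random measurements identify one \textit{fixed}
matrix almost surely~\cite{ENP12}. We are concerned with a single set of measurements that works for
all matrices.

\subsection{Rank-Metric Codes}

The matrices on which a hitting set vanishes form a \textit{rank-metric code} of distance $>r$. A code
of $n\times n$ matrices with relative distance $\rho$ has rate at most about $1-\rho$. This is the
Singleton bound, and codes meeting it are called \textit{maximum rank distance} (MRD) codes. The codes
of~\cite{FS12}, whose parity checks have rank 1, have rate about $(1-\rho)^2$.

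The \textit{tensor rank} of a code is the least number of rank-1 matrices whose span contains it. So if
the dual of a good code has small tensor rank, one obtains a small hitting set. Byrne, Neri, Ravagnani
and Sheekey~\cite{BNRS19} studied this parameter over finite fields. Byrne and Cotardo~\cite{BC}
determined it for some special families, and Bonini, Byrne and Cotardo~\cite{BBC26} gave further codes
of small tensor rank. Rank-metric codes over discretely valued fields were studied in~\cite{EHNS21},
where the question is how a code behaves on reduction to the residue field. We know of no earlier
construction, over any field, of a proper hitting set for square matrices that beats $(2n-r)r$ by a
constant factor as $n$ grows.

\subsection{Our Results}

We state the results informally here, and for square matrices.

\paragraph{Hitting Sets} Our first result shows that over $\Q$, the restriction to rank-1 measurements
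costs asymptotically nothing.

\begin{theorem*}[Theorem~\ref{thm:hit} and Lemma~\ref{lem:lower}]
Let $n\ge r\ge\poly(1/\eps)\lg n$. Over $\Q$ there is a hitting set of size $\le(1+\eps)nr$ for
$n\times n$ matrices of rank $\le r$. Over any field, every such hitting set has size at least
$nr+n-r$.
\end{theorem*}

The points are integer vectors of $\poly(n)$ bits, computed in deterministic polynomial time from any
prime $p$ with about $n^5$ bits. Such a prime can be found in zero-error randomized polynomial time. If
field operations have unit cost, as in~\cite{FS12}, then no prime is needed and the construction is
deterministic (Corollary~\ref{cor:unit}). The upper bound also holds over number fields and function
fields (Corollary~\ref{cor:fields}). For example, the optimal size is $(2n-r)r$ over $\mathbb{C}$, but
is $(1+o(1))nr$ over $\mathbb{C}(t)$.

\paragraph{Low-Rank Recovery} The saving can be had without giving up efficient recovery.

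\begin{theorem*}[Corollary~\ref{cor:lrr}]
Let $n/2\ge r\ge\poly(1/\eps)\lg n$. There is a set of $\le2(1+\eps)nr$ rank-1 integer measurements,
constructed from a prime as above, from which every $M\in\Q^{n\times n}$ of rank $\le r$ is recovered
deterministically, in time polynomial in $n$ and the bit-length of $M$.
\end{theorem*}

At least $2nr$ measurements are necessary. Thus for $\lg n\ll r\ll n$, \textit{recovering} a rational
matrix takes asymptotically no more evaluations than \textit{testing} a complex one.

\paragraph{Rank-Metric Codes} In the language of codes, we raise the rate achievable over $\Q$ with
rank-1 parity checks from $(1-\rho)^2$ to $1-\rho-o(1)$, with efficient decoding
(Corollary~\ref{cor:codes}). We also get the following.

\begin{theorem*}[Corollary~\ref{cor:mrd}]
Let $n$ be prime and $n\ge r\ge\poly(1/\eps)\lg n$. There is an MRD code in $\Q^{n\times n}$ of
dimension $nr$ and tensor rank $\le(1+\eps)nr$.
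\end{theorem*}

We do not settle the case $2\le r\le\O(\lg n)$, nor the case of finite fields. See
Section~\ref{sec:discuss}.

\subsection{Proof Overview}

\paragraph{Wrapping the Diagonals} The constructions of~\cite{Rot91,FS12} rest on the fact that the
first non-zero anti-diagonal of a rank $\le r$ matrix is $r$-sparse. They spend about $r$ parity checks
on each of the $2n-1$ anti-diagonals. We order the entries differently, by $n\cdot v_p(M_{i,j})+i+j$,
where $v_p$ is the $p$-adic valuation. There are still at most $r$ first entries. As valuations are
integers, these entries now share the value of $i+j$ modulo $n$. (This use of valuations modulo $n$ is
classical, and underlies Eisenstein's criterion.) So it is enough to put a Hamming-metric code on each
of $n$ \textit{wrapped} diagonals. This recovers the improper bound $nr$, but with a freedom that
Gabidulin codes lack: any Hamming-metric code modulo $p$ may be used.

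\paragraph{Rank-1 Measurements} We spend this freedom on making the measurements rank 1. Suppose a
parity check is supported on an arithmetic progression of length $w$ modulo $n$. We show that its
values on all $n$ wrapped diagonals are determined by $n+w-1$ evaluations of $f_M$. The parity checks
of an MDS code have $w\ge n-r+1$, which leads back to $(2n-r)r$. But a code with $(1+\eps)r$ parity
checks can have $w\approx\eps n$ for nearly all of them.

\paragraph{The Inner Code} We hash the coordinates into buckets, each contained in a short progression,
and put Reed-Solomon checks on each bucket. Any one hash function fails on some supports, and we cannot
afford a separate set of checks for each hash function. Instead, we use the Chinese Remainder Theorem
to form one integer matrix that behaves like a different hash function modulo each of many small
primes. The support of a rational vector does not depend on the prime, so some prime decodes it. This
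gives a code over $\Q$. Lattice reduction then transfers the decoder to any large prime $p$.

\paragraph{Low-Rank Recovery} The recovery algorithm follows the plan of~\cite{FS12}, in which the
pivots found so far serve as advice for sparse recovery on the next diagonal. Here the diagonals are
visited cyclically, and each visit yields one more $p$-adic digit of each entry on the diagonal.

\section{Notation}

We write $\llb N\rrb\eqdef\{0,\ldots,N-1\}$ and index vectors and matrices from zero. The residue
$a\bmod N$ is taken in $\llb N\rrb$. The transpose of $M$ is $M^\dagger$, the standard basis vectors
are $\vec{e}_i$, and $\la M,X\ra\eqdef\sum_{i,j}M_{i,j}X_{i,j}$. For a set $S$ of columns of $H$, the
corresponding submatrix is $H_S$, and $\sspan H_S$ is its column space. We write $\lg$ for $\log_2$.

A \textit{discrete valuation} on a field $\F$ is a surjection $v:\F\to\Z\cup\{\infty\}$ with
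$v(a)=\infty$ iff $a=0$, $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min(v(a),v(b))$. An element is
\textit{integral} if $v(a)\ge0$. Its \textit{reduction} is its image in the residue field, which is the
ring of integral elements modulo those of positive valuation. The main example is the $p$-adic
valuation $v_p$ on $\Q$, with residue field $\F_p$.

Running times count bit operations unless we say otherwise. All algorithms are clocked, so they halt in
the stated time even on inputs that violate their promise.

\section{Preliminaries}

\begin{definition}
A set $\mathcal{H}\subseteq\F^{n\times m}$ is an \textbf{improper hitting set} for rank $\le r$ if for
every non-zero $M\in\F^{n\times m}$ of rank $\le r$, some $X\in\mathcal{H}$ has $\la M,X\ra\ne0$. It is
a \textbf{hitting set} if moreover its members have rank $\le1$.
\end{definition}

Note that we take the measurements over $\F$ itself, and not over an extension. The following lower
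bound is the usual substitution argument (compare Kruskal's bound~\cite{Kru77}).

\begin{lemma}\label{lem:lower}
Let $m\ge n\ge r\ge1$. Over any field, a hitting set for $n\times m$ matrices of rank $\le r$ has size
at least $mr+n-r$.
\end{lemma}
\begin{proof}
Let the set be $\{\vec{x}_k\vec{y}_k^\dagger\}_k$. Choose an $r$-dimensional space $U\subseteq\F^n$
orthogonal to the first $n-r$ of the $\vec{x}_k$ (or to all of them, if there are fewer). The matrices
with columns in $U$ have rank $\le r$, vanish on these measurements, and form a space of dimension
$mr$. So there must be $mr$ further measurements.
\end{proof}

Next we define the Hamming-metric objects that we need. The decoders below perform what is called
advice-sparse-recovery in~\cite{FS12}, that is, syndrome decoding with erasures $S$ and errors $A$.

\begin{definition}
A matrix $H$ has \textbf{strength $D$} if every set of at most $D$ of its columns is linearly
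independent. A pair $(S,A)$ of disjoint sets of columns is \textbf{$D$-admissible} if $|S|+2|A|\le D$.
A \textbf{$D$-decoder} for $H$ is a deterministic algorithm that, given $S$ and $H\vec{c}$, outputs
$\vec{c}$, provided that $\supp(\vec{c})\subseteq S\cup A$ for some $D$-admissible pair $(S,A)$.
\end{definition}

We will use four known results.

\begin{fact}[Reed-Solomon decoding, see~{\cite[Section 7.1]{FS12}}]\label{fact:rs}
Let $q>N$ be prime and $X\subseteq\llb N\rrb$. Over $\F_q$, the matrix
$((i+1)^e)_{e\in\llb s\rrb,\,i\in X}$ has an $s$-decoder running in time $\poly(N,s,\lg q)$.
\end{fact}

\begin{fact}[\cite{KB79,LLL82}]\label{fact:lll}
Given a lattice in $\Z^R$ described by homogeneous linear equations and congruences, one can compute in
polynomial time a basis $\vec{b}_1,\ldots,\vec{b}_k$ whose Gram-Schmidt vectors satisfy
$\|\vec{b}_i\|\le2^{(j-1)/2}\|\vec{b}_j^*\|$ for all $i\le j$.
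\end{fact}

\begin{fact}[Rational reconstruction, see~{\cite[Section 5.10]{GG}}]\label{fact:rr}
A fraction whose numerator and denominator are prime to $p$ and at most $2^L$ in absolute value can be
computed in polynomial time from its residue modulo $p^{2L+2}$.
\end{fact}

\begin{fact}[\cite{BHP01}]\label{fact:primes}
The least prime $\ge m$ is at most $m+\O(m^{0.525})$.
\end{fact}

\subsection{Paper Outline}

Section~\ref{sec:valued} reduces hitting sets to matrices of large strength whose rows lie in short
progressions. Section~\ref{sec:inner} constructs and decodes such matrices. Section~\ref{sec:hit}
combines the two. Section~\ref{sec:lrr} gives the recovery algorithm, Section~\ref{sec:codes} gives the
codes, and Section~\ref{sec:discuss} lists open problems.

\section{Identity Testing over Valued Fields}\label{sec:valued}

In this section $\F$ is a field with a discrete valuation $v$, and $\pi\in\F$ is a non-zero element
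with $v(\pi)$ coprime to $N$. All measured matrices are $N\times N$.

\subsection{Wrapped Diagonals}

\begin{definition}
The \textbf{wrapped $k$-diagonal} is the set of positions $(i,j)$ with $i+j\equiv k\pmod N$. The
\textbf{order} of the entry $(i,j)$ of $M$ is $N\cdot v(M_{i,j})+v(\pi)\cdot(i+j)$. The least order of
an entry is denoted $\ord M$. If $M\ne0$, the entries attaining it are the \textbf{leading entries}.
\end{definition}

\begin{lemma}\label{lem:leading}
The leading entries of a non-zero matrix $M$ lie on a single wrapped diagonal, and there are at most
$\rank(M)$ of them.
\end{lemma}
\begin{proof}
A leading entry satisfies $v(\pi)(i+j)\equiv\ord M\pmod N$, which determines $i+j$ modulo $N$. In
particular the leading entries $(i_1,j_1),\ldots,(i_t,j_t)$ lie in distinct rows and distinct columns.

Consider the minor on these rows and columns. For a permutation $\sigma$, the number
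$N\cdot v(\prod_aM_{i_a,j_{\sigma(a)}})$ equals the sum of the orders of the entries
$(i_a,j_{\sigma(a)})$, minus $v(\pi)\sum_a(i_a+j_a)$. The latter quantity does not depend on $\sigma$,
and only the identity permutation uses leading entries alone. So one term of the determinant has
strictly smaller valuation than all others, and the minor is non-zero.
\end{proof}

\begin{construction}\label{con:wrap}
For $\vec{h}\in\F^N$ and $k\in\llb N\rrb$ define the matrix $W_{\vec{h},k}$ by
\[(W_{\vec{h},k})_{i,j}=\begin{cases}h_i\,\pi^{(i+j-k)/N}&\text{if }i+j\equiv k\pmod N\\
0&\text{else.}\end{cases}\]
For $H\in\F^{R\times N}$ let $\mathcal{W}_H$ consist of the $W_{\vec{h},k}$, for all rows $\vec{h}$ of
$H$ and all $k\in\llb N\rrb$.
\end{construction}

\begin{theorem}\label{thm:wrap}
If $H$ is integral and its reduction has strength $r$, then $\mathcal{W}_H$ is an improper hitting set
for rank $\le r$.
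\end{theorem}
\begin{proof}
Let $M\ne0$ have rank $\le r$, with its leading entries on the wrapped $k$-diagonal. For each $i$ put
$j=(k-i)\bmod N$ and $c_i\eqdef M_{i,j}\pi^{(i+j-k)/N}$. Then
$\la M,W_{\vec{h},k}\ra=\sum_ih_ic_i$, and the entry $(i,j)$ has order $N\cdot v(c_i)+v(\pi)k$. Thus
the coordinates of $\vec{c}$ of least valuation correspond to the leading entries of $M$.

Divide $\vec{c}$ by one such coordinate. The result is integral, and its reduction is non-zero and, by
Lemma~\ref{lem:leading}, $r$-sparse. The reduction of $H$ does not annihilate it, so
$H\vec{c}\ne\vec{0}$.
\end{proof}

\subsection{Simulation by Rank-1 Measurements}

We now bound the number of evaluations needed to obtain the $N$ measurements that come from one row of
$H$.

\begin{definition}
A \textbf{progression} of length $w\le N$ is a set $\{(\alpha+ad)\bmod N:a\in\llb w\rrb\}$, where
$\alpha,d\in\llb N\rrb$ and $d$ is coprime to $N$. The \textbf{width} of $\vec{h}\in\F^N$ is the least
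$w\ge1$ such that $\supp(\vec{h})$ lies in a progression of length $w$. The \textbf{cost} of $H$ is
\[\cost(H)\eqdef\sum_{\text{rows }\vec{h}}\big(N+\width(\vec{h})-1\big)\;.\]
\end{definition}

\begin{construction}\label{con:rank1}
Let $\vec{h}$ have width $w$, as witnessed by $\alpha$ and $d$. Put $i_a=(\alpha+ad)\bmod N$ and
$j_b=bd\bmod N$, and define the vectors of polynomials
\[\vec{x}_{\vec{h}}(z)\eqdef\sum_{a\in\llb w\rrb}h_{i_a}\pi^{-\lfloor(\alpha+ad)/N\rfloor}z^a\,\vec{e}_{i_a}\;,
\qquad
\vec{y}_{\vec{h}}(z)\eqdef\sum_{b\in\llb N\rrb}\pi^{-\lfloor bd/N\rfloor}z^b\,\vec{e}_{j_b}\;.\]
Let $\mathcal{B}_H$ consist of the matrices $\vec{x}_{\vec{h}}(z)\vec{y}_{\vec{h}}(z)^\dagger$, for each
row $\vec{h}$ of $H$ and for $N+w-1$ distinct values $z\in\F$. (The field is infinite, as $v$ is
surjective. Over $\Q$ we take $z=1,\ldots,N+w-1$.)
\end{construction}

\begin{theorem}\label{thm:rank1}
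The set $\mathcal{B}_H$ has the following properties:
\begin{enumerate}
\item It consists of at most $\cost(H)$ matrices, each of rank $\le1$.
\item $\sspan\mathcal{W}_H\subseteq\sspan\mathcal{B}_H$, and the measurements against $\mathcal{W}_H$
are computed from those against $\mathcal{B}_H$ by univariate interpolation.
\item If $H$ is integral and its reduction has strength $r$, then $\mathcal{B}_H$ is a hitting set for
rank $\le r$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{(1):} This is immediate from the construction.

\underline{(2):} Work in the ring $\K\eqdef\F[\theta]/(\theta^N-\pi)$, with basis
$1,\theta,\ldots,\theta^{N-1}$. For any $M$, the polynomial
$F(z)\eqdef\vec{x}_{\vec{h}}(z)^\dagger M\vec{y}_{\vec{h}}(z)$ has degree $\le N+w-2$. Its coefficients
are therefore fixed linear combinations of the measurements in $\mathcal{B}_H$. For every integer
$u\ge0$ we have $\pi^{-\lfloor u/N\rfloor}\theta^u=\theta^{u\bmod N}$. The $i_a$ are distinct and cover
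$\supp(\vec{h})$, and the $j_b$ run over $\llb N\rrb$. Hence
\[\theta^\alpha F(\theta^d)=\sum_{a,b}h_{i_a}M_{i_a,j_b}\theta^{i_a+j_b}
=\sum_{i,j}h_iM_{i,j}\theta^{i+j}=\sum_{k\in\llb N\rrb}\la M,W_{\vec{h},k}\ra\,\theta^k\;.\]
Comparing coefficients of $\theta^k$ expresses $\la M,W_{\vec{h},k}\ra$ as a linear combination of the
coefficients of $F$, which does not depend on $M$.

\underline{(3):} Combine (2) with Theorem~\ref{thm:wrap}.
\end{proof}

\begin{remark}
A matrix of strength $r$ with exactly $r$ rows has at most $r-1$ zeros in each row, so its cost is at
least $(2N-r)r$. To beat the dimension bound we must therefore use more rows than the strength
requires.
\end{remark}

\section{Sparse Recovery with Narrow Measurements}\label{sec:inner}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:inner}
There is an absolute constant $c_0$ for which the following holds. Let $N$ be prime, let $B\ge2$ be an
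integer, and let $6B^{11}\ln N\le D\le2N$. In time $\poly(N)$ one can compute an integer matrix $H$,
with $N$ columns and $\O(N)$ rows, such that
\begin{enumerate}
\item $\cost(H)\le(1+86/B)\,DN$.
\item For every prime $p\ge2^{c_0N^4\lg N}$, the matrix $H\bmod p$ has strength $D$, and has a
$D$-decoder running in time $\poly(N,\lg p)$.
\end{enumerate}
\end{theorem}

Throughout the section, ``admissible'' means $D$-admissible, and we set
\[\delta\eqdef1/B,\qquad\eta\eqdef\delta^3,\qquad T\eqdef\lceil2B^7\ln N\rceil,\qquad K\eqdef TB,\qquad
s\eqdef\lceil(1+\delta)D/K\rceil,\qquad s'\eqdef\lceil40\delta D\rceil\;.\]
As $K\le3B^8\ln N$, the hypothesis on $D$ gives
\begin{equation}\label{eq:params}
T\le K\le\eta D/2\le\eta N\;.
\end{equation}

\subsection{Hashing into Progressions}

We use a variant of the hash functions of Carter and Wegman~\cite{CW79}. For $1\le J\le N$, let $\Psi_J$
be the family of the $N(N-1)$ maps $\llb N\rrb\to\llb J\rrb$ given by
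\[i\mapsto\left\lfloor\tfrac JN\cdot((ai+b)\bmod N)\right\rfloor,\qquad a,b\in\llb N\rrb,\ a\ne0\;.\]
The preimage of a value $u$ is a progression, with difference $a^{-1}\bmod N$, whose length
$n_u\le\lceil N/J\rceil$ does not depend on $a$ and $b$. For $i\ne i'$ and random $(a,b)$, the pair
$(ai+b,ai'+b)$ is uniform over pairs of distinct residues. As $n_u-1\le(N-1)/J$, we get
\begin{equation}\label{eq:pair}
\Pr_{\psi\in\Psi_J}[\psi(i)=\psi(i')=u]=\frac{n_u(n_u-1)}{N(N-1)}\le\frac{n_u}{NJ}\le\frac{1+J/N}{J^2}\;.
\end{equation}
Summing the middle bound over $u$ shows that $i$ and $i'$ collide with probability at most $1/J$.

\begin{lemma}\label{lem:masks}
In time $\poly(N)$ one can find $\psi_0,\ldots,\psi_{T-1}\in\Psi_B$ such that any two distinct
$i,i'\in\llb N\rrb$ collide under at most $(1+\eta)^2T/B$ of them.
\end{lemma}
\begin{proof}
Choose the maps one at a time. Let $\chi(i,i')$ count the collisions of $i$ and $i'$ so far, and let
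$\Phi\eqdef\sum_{i\ne i'}(1+\eta)^{\chi(i,i')}$. A random next map multiplies $\Phi$ by at most
$1+\eta/B$ in expectation, and we take the best of the $N(N-1)$ choices. At the end
$\Phi\le N^2e^{\eta T/B}$. As $T\ge2B\eta^{-2}\ln N$, every pair satisfies
\[\chi(i,i')\ln(1+\eta)\le2\ln N+\eta T/B\le(1+\eta)\,\eta T/B\;.\]
The claim follows from $\ln(1+\eta)\ge\eta/(1+\eta)$.
\end{proof}

Fix these maps. A \textit{bucket} is one of the $K$ pairs $\beta=(t,u)\in\llb T\rrb\times\llb B\rrb$. A
\textit{seed} is a map $g\in\Psi_T$, and it sends the coordinate $i$ to the bucket
\[\phi_g(i)\eqdef\big(g(i),\psi_{g(i)}(i)\big)\;.\]
Whatever the seed, the bucket $(t,u)$ only receives coordinates from the progression $\psi_t^{-1}(u)$.

Given an admissible pair $(S,A)$, let $\mu_i$ be $1$ on $S$, $2$ on $A$ and $0$ elsewhere. The
\textit{load} of a bucket is $\mu(\beta)\eqdef\sum_{\phi_g(i)=\beta}\mu_i$, and the bucket is
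\textit{overloaded} if $\mu(\beta)>s$. The seed is \textit{good} for $(S,A)$ if the overloaded buckets
have total load at most $10\delta D$.

\begin{lemma}\label{lem:good}
Every admissible pair has a good seed.
\end{lemma}
\begin{proof}
Let $\mu\eqdef\sum_i\mu_i\le D$ and $\lambda\eqdef D/K$. By Lemma~\ref{lem:masks}, \eqref{eq:pair} and
\eqref{eq:params}, distinct coordinates share a bucket with probability at most
\[\frac{(1+\eta)^2T}{B}\cdot\frac{1+T/N}{T^2}\le\frac{(1+\eta)^3}{K}\le\frac{1+4\eta}{K}\;.\]
Also $\sum_i\mu_i^2\le2D\le\eta D\lambda$ by \eqref{eq:params}. Therefore
\[\mathbb{E}_g\sum_\beta\Big(\mu(\beta)-\frac\mu K\Big)^2
=\mathbb{E}_g\sum_\beta\mu(\beta)^2-\frac{\mu^2}K
\le\sum_i\mu_i^2+\frac{4\eta\mu^2}{K}\le5\eta D\lambda\;.\]
Fix a seed attaining this bound. An overloaded bucket has $\mu(\beta)>(1+\delta)\lambda$, and
$\mu/K\le\lambda$. So $\mu(\beta)-\mu/K$ exceeds both $\delta\lambda$ and $\delta\mu(\beta)/2$, and the
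bucket contributes at least $\delta^2\lambda\mu(\beta)/2$ to the sum. The total load of such buckets is
thus at most $10\eta D/\delta^2=10\delta D$.
\end{proof}

\subsection{The Construction}

We now place all of the seeds in one matrix, each at its own prime.

\begin{construction}\label{con:inner}
Assign to the seeds $g$ the first $N(N-1)$ primes $q_g$ greater than $N$. For each bucket $\beta$ and
coordinate $i$, let $\omega_{\beta,i}$ be the least non-negative integer such that for every seed $g$,
\[\omega_{\beta,i}\equiv\begin{cases}1&\text{if }\phi_g(i)=\beta\\0&\text{else}\end{cases}\pmod{q_g}\;.\]
The matrix $H$ has the \textbf{bucket rows} $(\omega_{\beta,i}(i+1)^e)_{i\in\llb N\rrb}$, for each
$\beta$ and $e\in\llb s\rrb$, and the \textbf{dense rows} $((i+1)^e)_{i\in\llb N\rrb}$, for
$e\in\llb s'\rrb$.
\end{construction}

Let $R=Ks+s'=\O(N)$ be the number of rows, and let $G$ be the largest entry. The primes $q_g$ are at
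most $\poly(N)$, so $\lg G=\O(N^2\lg N)$ and $H$ can be computed in time $\poly(N)$.

\begin{lemma}\label{lem:cost}
$\cost(H)\le(1+86\delta)DN$.
\end{lemma}
\begin{proof}
If $\psi_t(i)\ne u$ then $\omega_{(t,u),i}$ is zero modulo every $q_g$, and so is zero. Thus each bucket
row has width at most $\lceil N/B\rceil$, and contributes at most $(1+\delta)N$. There are
$Ks\le(1+\delta)D+K\le(1+2\delta)D$ bucket rows. There are $s'\le41\delta D$ dense rows, each
contributing at most $2N$. The total is at most
$((1+\delta)(1+2\delta)+82\delta)DN\le(1+86\delta)DN$.
\end{proof}

\begin{lemma}\label{lem:small}
There is a $\poly(N)$-time algorithm that takes a seed $g$, a set $S$ and a vector over $\F_{q_g}$,
with the following guarantee. If $g$ is good for the admissible pair $(S,A)$, and
$\vec{c}\in\F_{q_g}^N$ is supported on $S\cup A$, then on input $H\vec{c}$ it outputs $\vec{c}$. In
particular, the columns of $H_{S\cup A}$ are independent modulo $q_g$.
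\end{lemma}
\begin{proof}
Modulo $q_g$, the rows of the bucket $\beta$ form the matrix of Fact~\ref{fact:rs} on the coordinates
$\phi_g^{-1}(\beta)$, and vanish elsewhere. Run its decoder with the advice $S\cap\phi_g^{-1}(\beta)$.
If this does not return an $s$-sparse vector on $\phi_g^{-1}(\beta)$, use the zero vector instead. The
buckets partition the coordinates, so the outputs combine into one vector $\vec{c}'$.

In a bucket that is not overloaded, $\vec{c}'$ agrees with $\vec{c}$. In an overloaded bucket they
differ in at most $\mu(\beta)+s\le2\mu(\beta)$ places. So $\vec{c}-\vec{c}'$ is $20\delta D$-sparse. We
know its product with the dense rows, and as $s'\ge40\delta D$, Fact~\ref{fact:rs} recovers it.
\end{proof}

\subsection{Recovery over the Rationals}

We pass from the small primes to $\Q$ by extracting digits, as in Dixon's method for linear
systems~\cite{Dix82}.

\begin{lemma}\label{lem:overQ}
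Over $\Q$, the matrix $H$ has strength $D$ and has a polynomial-time $D$-decoder.
\end{lemma}
\begin{proof}
\underline{Strength:} If $|S|\le D$ then $(S,\emptyset)$ is admissible. By Lemmas~\ref{lem:good} and
\ref{lem:small} the columns of $H_S$ are independent modulo some prime, and hence over $\Q$.

\underline{The decoder:} Let $\vec{z}=H\vec{c}$, with $\vec{c}$ supported on $S\cup A$ and $(S,A)$
admissible. By scaling we may assume that $\vec{z}$ has integer entries. Let $J$ be least with
$2^J>(R\cdot\max(G,\|\vec{z}\|_\infty))^R$. By Cramer's rule, each $c_i$ has a numerator less than
$2^J$ in absolute value.

For each seed $g$, start from $\vec{z}_0=\vec{z}$ and do the following for $k\in\llb J\rrb$. Apply
Lemma~\ref{lem:small} to $\vec{z}_k\bmod q_g$, view the output as $\vec{d}_k\in\llb q_g\rrb^N$, and set
$\vec{z}_{k+1}=(\vec{z}_k-H\vec{d}_k)/q_g$. Abandon the seed if there is no output or the division is
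not exact. Finally let $A'\eqdef\bigcup_k\supp(\vec{d}_k)\setminus S$. If $(S,A')$ is admissible and
$H\vec{c}'=\vec{z}$ has a solution supported on $S\cup A'$, then output it and stop. All of this takes
polynomial time.

\underline{Any output is correct:} The vector $\vec{c}-\vec{c}'$ is in the kernel of $H$, and has at
most $|S|+|A|+|A'|\le D$ non-zero entries. So it is zero.

\underline{Some seed gives an output:} Let $g$ be good for $(S,A)$. The columns of $H_{S\cup A}$ are
independent modulo $q_g$, so by Cramer's rule the denominators of $\vec{c}$ are prime to $q_g$. By
induction on $k$ and Lemma~\ref{lem:small}, $\vec{d}_k$ is the $k$-th $q_g$-adic digit of $\vec{c}$.
Each non-zero $c_i$ has $q_g$-adic valuation less than $J$, so $A'=\supp(\vec{c})\setminus S$ and the
final test succeeds.
\end{proof}

\subsection{Recovery Modulo a Large Prime}

Every minor of $H$ is at most $(RG)^R$ in absolute value. Let $\Delta\eqdef R(RG)^R$, and let $p$ be a
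prime with
\begin{equation}\label{eq:p}
p>(2^R\Delta)^R\;.
\end{equation}
Then no non-zero minor of $H$ vanishes modulo $p$, so $H\bmod p$ has strength $D$. Decoding takes more
work, as a syndrome modulo $p$ does not come with a lift to the syndrome of a sparse rational vector.
The next lemma finds a rational syndrome whose support lies within the same set. It uses the orthogonal
lattice technique, which is familiar in cryptanalysis~\cite{NS97}.

\begin{lemma}\label{lem:lift}
Let $S\subseteq X$ be sets of columns with $|X|\le D$. Suppose that $\vec{z}\in\F_p^R$ lies in
$\sspan H_X$ but not in $\sspan H_S$, over $\F_p$. Given only $S$ and $\vec{z}$, one can find in
polynomial time a vector $\vec{z}'\in\Q^R$ that lies in $\sspan H_X$ but not in $\sspan H_S$, over
$\Q$.
\end{lemma}
\begin{proof}
The lattice
\[\Lambda\eqdef\{\vec{u}\in\Z^R:\ \vec{u}^\dagger H_S=\vec{0},\ \ \vec{u}^\dagger\vec{z}\equiv0\pmod p\}\]
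has rank $k=R-|S|$. Compute a basis as in Fact~\ref{fact:lll}. Let $j$ be the largest index with
$\|\vec{b}_j^*\|\le\Delta$, or $j=0$ if there is none, and let $Y$ be the rational span of
$\vec{b}_1,\ldots,\vec{b}_j$.

\underline{$Y^\perp\subseteq\sspan H_X$:} By Cramer's rule, the orthogonal complement of $\sspan H_X$
is spanned by integer vectors of norm $\le\Delta$. These vectors are orthogonal to $H_S$, and to
$\vec{z}$ modulo $p$, so they lie in $\Lambda$. A vector of $\Lambda$ whose last non-zero coefficient is
on $\vec{b}_t$ has norm at least $\|\vec{b}_t^*\|$, which exceeds $\Delta$ when $t>j$. So these vectors
lie in $Y$.

\underline{$j<k$:} Suppose $j=k$. Then every $\vec{b}_i$ has norm at most $2^R\Delta$. By Hadamard's
inequality and \eqref{eq:p}, a non-zero maximal minor of $(\vec{b}_1,\ldots,\vec{b}_k)$ stays non-zero
modulo $p$. So the vectors of $\F_p^R$ orthogonal to all $\vec{b}_i$ form a space of dimension
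$R-k=|S|$. But this space contains the $|S|$ independent columns of $H_S$, and also $\vec{z}$, which is
outside their span. This is a contradiction.

Hence $\dim Y^\perp>|S|$, and some vector in a basis of $Y^\perp$ can serve as $\vec{z}'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
\underline{(1):} This is Lemma~\ref{lem:cost}.

\underline{(2):} As $R=\O(N)$ and $\lg G=\O(N^2\lg N)$, condition \eqref{eq:p} holds for a suitable
$c_0$, and we have seen that this gives strength $D$. Now let $\vec{z}=H\vec{c}$ over $\F_p$, with
$\vec{c}$ supported on $X=S\cup A$ and $(S,A)$ admissible. If $\vec{z}\in\sspan H_S$, then solving the
linear system on $S$ returns $\vec{c}$, since the columns of $H_X$ are independent.

Otherwise Lemma~\ref{lem:lift} gives $\vec{z}'=H\vec{c}'$, for a rational $\vec{c}'$ that is supported
on $X$ but not on $S$. Lemma~\ref{lem:overQ} finds $\vec{c}'$, and so finds an element of $A$. Moving
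this element from $A$ to $S$ leaves $X$ unchanged and keeps the pair admissible. We repeat, and finish
after at most $|A|$ such moves.
\end{proof}

\section{The Hitting Set for Matrices}\label{sec:hit}

We first fix the parameters for the rest of the paper. Let $C$ be a large enough absolute constant, let
$0<\eps\le1$, and assume
\begin{equation}\label{eq:range}
m\ge2,\qquad m\ge n\ge r\ge C\eps^{-11}\lg m\;.
\end{equation}
Let $B\eqdef\lceil88/\eps\rceil$ and let $N$ be the least prime $\ge m$. Since $m\ge C\eps^{-11}$,
Fact~\ref{fact:primes} gives $N\le(1+1/B)m$. For large $C$ we also have $r\ge6B^{11}\ln N$ and
$m^5\ge c_0N^4\lg N$. So Theorem~\ref{thm:inner} applies with $D=r$ and with $D=2r$, for every prime
$p\ge2^{m^5}$. We call the resulting matrix $H^{(D)}$. It satisfies
\begin{equation}\label{eq:cost}
\cost(H^{(D)})\le(1+86/B)(1+1/B)\,mD\le(1+\eps)\,mD\;.
\end{equation}
We regard an $n\times m$ matrix as an $N\times N$ matrix by padding it with zeros. This has the effect
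of restricting each measurement to an $n\times m$ corner, which does not increase its rank.

\begin{theorem}\label{thm:hit}
Assume \eqref{eq:range}. Given any prime $p\ge2^{m^5}$, one can compute in deterministic time
$\poly(m,\lg p)$ a hitting set over $\Q$ for $n\times m$ matrices of rank $\le r$, which consists of at
most $(1+\eps)mr$ integer matrices.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:rank1} with $v=v_p$, $\pi=p$ and $H=H^{(r)}$. The reduction of $H$ has strength
$r$ by Theorem~\ref{thm:inner}, and the size is bounded by \eqref{eq:cost}. The exponents of $\pi$ in
Construction~\ref{con:rank1} lie between $-N$ and $0$. So multiplying each vector by $p^N$ gives
integers of $\poly(m,\lg p)$ bits.
\end{proof}

Together with Lemma~\ref{lem:lower}, this shows that the optimal size over $\Q$ is $(1+o(1))mr$ whenever
$r/\lg m\to\infty$. We next observe that the prime only has to exist, and need not be known.

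\begin{corollary}\label{cor:unit}
Assume \eqref{eq:range}. A hitting set over $\Q$ of size $\le(1+\eps)mr$, for $n\times m$ matrices of
rank $\le r$, can be computed deterministically in $\poly(m)$ steps when field operations have unit
cost.
\end{corollary}
\begin{proof}
Let $k=m^5$, and compute $\pi=2^{2^k}+1$ with $k$ squarings. Modulo a prime factor $p$ of $\pi$, the
number $2$ has multiplicative order $2^{k+1}$, so $p>2^{m^5}$. Further, $\pi$ is not an $N$-th power.
For if $\pi=y^N$ then $y$ is odd, and as $N$ is odd, $1+y+\cdots+y^{N-1}$ would be an odd divisor of
$2^{2^k}$ greater than $1$. As $N$ is prime, some prime factor $p$ therefore has $v_p(\pi)$ coprime to
$N$. Apply Theorem~\ref{thm:rank1} with $v=v_p$ and $H=H^{(r)}$, noting that
Construction~\ref{con:rank1} uses $\pi$ but not $p$.
\end{proof}

\begin{corollary}\label{cor:fields}
Assume \eqref{eq:range}. Let $\F$ be a finite extension of $\Q$, or of $k(t)$ for some field $k$. Then
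over $\F$ there is a hitting set of size $\le(1+\eps)mr$ for $n\times m$ matrices of rank $\le r$.
\end{corollary}
\begin{proof}
Such a field has a discrete valuation $v$ whose residue field has more than $r2^N$ elements. Take $\pi$
with $v(\pi)=1$. Replace the non-zero entries of $H^{(r)}$ by distinct variables. Each set of $r$
columns of $H^{(r)}$ has a non-zero $r\times r$ minor. Some term of that determinant is non-zero, so the
same minor of the matrix of variables is a non-zero polynomial over every field. The product of these
minors, one for each set of columns, has degree at most $r2^N$, so it is non-zero at some point over the
residue field. Lift this point to $\F$, keeping the zero entries zero. We get an integral matrix of cost
at most $\cost(H^{(r)})$ whose reduction has strength $r$, and Theorem~\ref{thm:rank1} applies.
\end{proof}

\section{Low-Rank Recovery of Rational Matrices}\label{sec:lrr}

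In this section $\F=\Q$, $v=v_p$ and $\pi=p$, so the entry $(i,j)$ of $M$ has order
$N\cdot v(M_{i,j})+i+j$. We show that recovery from $\mathcal{W}_H$ reduces to decoding $H$ modulo $p$.

\subsection{Partial Decompositions}

For a non-zero vector define $\ord\vec{x}\eqdef\min_i(N\cdot v(x_i)+i)$. The finite terms are distinct
modulo $N$, so the minimum is attained at a single index, which we call the \textit{pivot} of $\vec{x}$.
If $\vec{x}$ and $\vec{y}$ have pivots $i$ and $j$, then $\vec{x}\vec{y}^\dagger$ has order
$\ord\vec{x}+\ord\vec{y}$, and its only leading entry is $(i,j)$. The next notion takes the place of the
echelon form in~\cite{FS12}.

\begin{definition}
An \textbf{$\ell$-decomposition} of $M$ is an expression
$M=\sum_{a=1}^t\vec{x}_a\vec{y}_a^\dagger+E$ in which the pivots $i_a$ of the $\vec{x}_a$ are distinct,
the pivots $j_a$ of the $\vec{y}_a$ are distinct, $\ord(\vec{x}_a\vec{y}_a^\dagger)<\ell$ for all $a$,
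and $\ord E\ge\ell$.

For $i\in\llb N\rrb$ let $j(i)\eqdef(\ell-i)\bmod N$ and $\kappa_i\eqdef(\ell-i-j(i))/N$. The
\textbf{digit vector} $\vec{c}\in\F_p^N$ and the \textbf{advice set} $S$ of the decomposition are
\[c_i\eqdef p^{-\kappa_i}E_{i,j(i)}\bmod p\;,\qquad
S\eqdef\{i_a\}_{a\le t}\cup\{(\ell-j_a)\bmod N\}_{a\le t}\;.\]
\end{definition}

The digit vector is well defined because $\ord E\ge\ell$. Its non-zero coordinates mark exactly the
entries of $E$ of order $\ell$. With $k=\ell\bmod N$, Construction~\ref{con:wrap} gives, for any integer
vector $\vec{h}$,
\begin{equation}\label{eq:syndrome}
p^{-(\ell-k)/N}\la E,W_{\vec{h},k}\ra=\sum_ih_i\,p^{-\kappa_i}E_{i,j(i)}\equiv\sum_ih_ic_i\pmod p\;.
\end{equation}

\begin{lemma}\label{lem:digits}
Let $M$ have rank $\le r$, and consider an $\ell$-decomposition with $t$ terms. Let
$A\eqdef\supp(\vec{c})\setminus S$. Then $t+|A|\le r$. In particular, $(S,A)$ is $2r$-admissible.
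\end{lemma}
\begin{proof}
As $\theta^N-p$ is an Eisenstein polynomial, $\K=\Q[\theta]/(\theta^N-p)$ is a field. It has a discrete
valuation $\nu$ with $\nu(\theta)=1$, with $\nu=N\cdot v$ on $\Q$, and with residue field $\F_p$. Let
$\Theta\eqdef\diag(1,\theta,\ldots,\theta^{N-1})$. For any rational $X$, the valuations of the entries
of $\Theta X\Theta$ are the orders of the entries of $X$.

Let $\tilde{\vec{x}}_a$ be $\Theta\vec{x}_a$ divided by its pivot coordinate, so that
$\tilde{\vec{x}}_a$ is integral and reduces to $\vec{e}_{i_a}$. Define $\tilde{\vec{y}}_a$ in the same
way. Then $\Theta\vec{x}_a\vec{y}_a^\dagger\Theta=\xi_a\tilde{\vec{x}}_a\tilde{\vec{y}}_a^\dagger$ for
scalars with $\nu(\xi_a)<\ell$. Let $U$ be the identity matrix with each column $i_a$ replaced by
$\tilde{\vec{x}}_a$, and let $V$ be the identity matrix with each column $j_a$ replaced by
$\tilde{\vec{y}}_a$. Both reduce to the identity, so they have integral inverses that also do. Thus
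\[U^{-1}\Theta M\Theta(V^{-1})^\dagger=\sum_{a=1}^t\xi_a\vec{e}_{i_a}\vec{e}_{j_a}^\dagger+\theta^\ell Z\;,\]
where $Z$ is integral and has the same reduction as $\theta^{-\ell}\Theta E\Theta$, namely
$\sum_ic_i\vec{e}_i\vec{e}_{j(i)}^\dagger$.

Take the submatrix with rows $i_1,\ldots,i_t$ followed by $A$, and columns $j_1,\ldots,j_t$ followed by
$j(A)$. By the definition of $S$, no row or column is repeated. Divide each row $i_a$ by $\xi_a$, and
the other rows by $\theta^\ell$. The result is integral, with reduction
\[\begin{pmatrix}I_t&0\\ *&\diag(c_i)_{i\in A}\end{pmatrix}.\]
This is invertible, so $t+|A|\le\rank(M)\le r$. Finally, $|S|+2|A|\le2t+2|A|\le2r$.
\end{proof}

\subsection{The Recovery Algorithm}

We say that $M$ has \textit{bit-length} $\le L$ if the numerators and denominators of its entries are at
most $2^L$ in absolute value.

\begin{algorithm}
\caption{Recover $M$, of bit-length $\le L$, from its measurements against $\mathcal{W}_H$}
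\label{alg:lrr}
\begin{algorithmic}[1]
\State $t\gets0$
\For{$\ell=-NL,\ldots,N(3L+5)-1$}
	\State Compute $S$, and compute $H\vec{c}$ by \eqref{eq:syndrome}
		\Comment{$E=M-\sum_{a\le t}\vec{x}_a\vec{y}_a^\dagger$}
	\State Run the decoder to find $\vec{c}$, with entries in $\llb p\rrb$
	\ForAll{$i\in\supp(\vec{c})$}
		\State $j\gets j(i)$, \ $\gamma\gets c_ip^{\kappa_i}$
		\If{$i=i_a$ for some $a$}
			\State $\vec{y}_a\gets\vec{y}_a+\gamma\vec{e}_j$\label{line:row}
		\ElsIf{$j=j_a$ for some $a$}
			\State $\vec{x}_a\gets\vec{x}_a+(\gamma/\gamma_a)\vec{e}_i$\label{line:col}
		\Else
			\State $t\gets t+1$, \
			$(\vec{x}_t,\vec{y}_t,\gamma_t,i_t,j_t)\gets(\vec{e}_i,\gamma\vec{e}_j,\gamma,i,j)$
			\label{line:new}
		\EndIf
	\EndFor
\EndFor
\State \textbf{return} the entrywise rational reconstruction of $\sum_{a\le t}\vec{x}_a\vec{y}_a^\dagger$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lrr}
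Let $H$ be an integer matrix with $N$ columns, such that $H\bmod p$ has strength $2r$ and a
polynomial-time $2r$-decoder. Then every $M\in\Q^{N\times N}$ of rank $\le r$ can be recovered from its
measurements against $\mathcal{W}_H$, or against $\mathcal{B}_H$. The recovery is deterministic, and
takes time polynomial in the size of $H$, in $\lg p$ and in the bit-length of $M$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rank1} it is enough to treat $\mathcal{W}_H$. Assume first that a bound $L$ on the
bit-length is known, and run Algorithm~\ref{alg:lrr}.

\underline{Invariants:} We claim that at the start of iteration $\ell$ the pairs $(\vec{x}_a,\vec{y}_a)$
give an $\ell$-decomposition of $M$ with pivots $i_a$ and $j_a$, and that
\[(\vec{x}_a)_{i_a}=1\;,\qquad(\vec{y}_a)_{j_a}/\gamma_a\equiv1\pmod p\;.\]
This holds initially, as $\ord M\ge-NL$. Assume it for $\ell$. The measurements of $E$ follow from those
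of $M$ by linearity, so \eqref{eq:syndrome} gives $H\vec{c}$. By Lemma~\ref{lem:digits} the decoder
returns the digit vector.

The positions $(i,j(i))$ lie in distinct rows and columns. So a pair that is modified in
Line~\ref{line:row} or \ref{line:col} was created in an earlier iteration, and has
$\ord\vec{x}_a+\ord\vec{y}_a<\ell$. The vector added in Line~\ref{line:row} has order
$\ell-\ord\vec{x}_a>\ord\vec{y}_a$. The vector added in Line~\ref{line:col} has order
$\ell-\ord\vec{y}_a>\ord\vec{x}_a$, and there $i\ne i_a$. Hence these lines preserve all orders and
pivots, as well as the two displayed relations. Line~\ref{line:new} adds a pair of order $\ell$, with an
unused pivot row and an unused pivot column.

In each of the three cases, $\sum_a\vec{x}_a\vec{y}_a^\dagger$ increases by a rank-1 matrix of order
$\ell$. Its only leading entry is $(i,j)$, and the ratio of that entry to $\gamma$ is $1$ modulo $p$. So
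the update raises the order of the entry $(i,j)$ of $E$ above $\ell$, and changes the other entries only
by terms of order $>\ell$. After all updates $\ord E\ge\ell+1$, which proves the claim for $\ell+1$.

\underline{Reconstruction:} At the end $\ord E\ge N(3L+5)$, so $v(E_{i,j})\ge3L+3$ for all $i,j$. Let
$X=M-E$, which the algorithm holds. A non-zero $M_{i,j}$ has $|v(M_{i,j})|\le L$. Thus $M_{i,j}=0$ iff
$v(X_{i,j})>L$. Otherwise $u\eqdef v(X_{i,j})=v(M_{i,j})$, and $p^{-u}M_{i,j}$ is congruent to
$p^{-u}X_{i,j}$ modulo $p^{2L+2}$. Fact~\ref{fact:rr} recovers it.

\underline{Run-time:} There are $\O(NL)$ iterations, each with one call to the decoder and at most $N$
updates. Every entry of $\vec{y}_a$ and of $\gamma_a\vec{x}_a$ is a sum of $\poly(N,L)$ numbers
$cp^\kappa$, with $c\in\llb p\rrb$ and $|\kappa|=\O(L)$. So all numbers have polynomial bit-length.

\underline{Unknown $L$:} Try $L=1,2,4,\ldots$, and stop when the output has rank $\le r$ and agrees with
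the measurements. By Theorem~\ref{thm:wrap}, $\mathcal{W}_H$ hits all matrices of rank $\le2r$, so such
an output equals $M$.
\end{proof}

\begin{corollary}\label{cor:lrr}
Assume \eqref{eq:range}. Given any prime $p\ge2^{m^5}$, one can compute in deterministic time
$\poly(m,\lg p)$ a set of at most $2(1+\eps)mr$ rank-1 integer measurements, from which every
$M\in\Q^{n\times m}$ of rank $\le r$ and bit-length $\le L$ is recovered in deterministic time
$\poly(m,\lg p,L)$. The measurements do not depend on $L$.
\end{corollary}
\begin{proof}
Take $\mathcal{B}_H$ for $H=H^{(2r)}$, scaled to integers as in Theorem~\ref{thm:hit}. Apply
Theorems~\ref{thm:inner} and \ref{thm:lrr}, and the bound \eqref{eq:cost}.
\end{proof}

Every matrix of rank $\le2r$ is a difference of two matrices of rank $\le r$. So for $2r\le n$,
Lemma~\ref{lem:lower} shows that at least $2mr+n-2r$ rank-1 measurements are needed.

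\section{Rank-Metric Codes}\label{sec:codes}

A rank-metric code is a subspace $\mathcal{C}\subseteq\Q^{n\times m}$, and its distance is the least
rank of a non-zero member. For $m\ge n$, the Singleton bound says that a code of distance $d$ has
dimension at most $m(n-d+1)$.

\begin{corollary}\label{cor:codes}
Assume \eqref{eq:range}. There is a code in $\Q^{n\times m}$ of dimension at least $m(n-2(1+\eps)r)$ and
distance at least $2r+1$, whose parity checks are rank-1 integer matrices of $\poly(m)$ bits. Errors of
rank $\le r$ can be corrected in time polynomial in $m$ and the bit-lengths of the codeword and the
error.
\end{corollary}
\begin{proof}
Take the kernel of the measurements of Corollary~\ref{cor:lrr}. The measurements of a received word are
those of the error, which can therefore be recovered and subtracted.
\end{proof}

By Kruskal's bound~\cite{Kru77}, a code of dimension $k$ and distance $d$ has tensor rank at least
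$k+d-1$. We now show that codes meeting the Singleton bound exactly can come close to this bound as
well.

\begin{corollary}\label{cor:mrd}
Assume \eqref{eq:range}, with $n=m=N$ prime. There is a code in $\Q^{N\times N}$ of dimension $Nr$,
distance $N-r+1$ and tensor rank at most $(1+\eps)Nr$.
\end{corollary}
\begin{proof}
Let $H=H^{(r)}$ and let $p\ge2^{N^5}$ be prime. For each set $X$ of $r$ columns, $\det(\Gamma H_X)$ is a
non-zero polynomial over $\F_p$ in the entries of an $r\times R$ matrix $\Gamma$. The product of these
polynomials has degree at most $r2^N<p$. So there is an integer $\Gamma$ for which every $r\times r$
minor of $H'\eqdef\Gamma H$ is prime to $p$. Let $\mathcal{C}\eqdef\sspan\mathcal{W}_{H'}$, with
$\pi=p$.

\underline{Dimension and tensor rank:} The map $\vec{h}\mapsto W_{\vec{h},k}$ is linear and injective,
and different $k$ give disjoint supports. So $\dim\mathcal{C}=Nr$, and
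$\mathcal{C}\subseteq\sspan\mathcal{W}_H\subseteq\sspan\mathcal{B}_H$. Now use \eqref{eq:cost}.

\underline{Distance:} A non-zero codeword has the form $\sum_kW_{\vec{h}_k,k}$, with each $\vec{h}_k$ in
the row space of $H'$. Apply Lemma~\ref{lem:leading} to it, using $1/p$ in place of $\pi$ to define
orders. The entry in row $i$ of the wrapped $k$-diagonal then has order $N\cdot v_p((\vec{h}_k)_i)-k$.
So the leading entries correspond to the coordinates of least valuation of a single $\vec{h}_k$. After
scaling, these are the non-zero coordinates of a non-zero vector in the row space of $H'\bmod p$, and
such a vector has at most $r-1$ zeros. The codeword thus has rank at least $N-r+1$, and the Singleton
bound gives equality for the distance.
\end{proof}

\section{Discussion}\label{sec:discuss}

We close with the cases that our methods leave open.

\paragraph{Small Rank} For $r=1$ the optimal size is $2n-1$ over every infinite field, and for
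$r\gg\lg n$ it is $(1+o(1))nr$ over $\Q$. Theorem~\ref{thm:rank1} cannot close the gap between these
ranges. In a matrix of strength $r$ with $R$ rows, at most $r2^R$ columns have fewer than $r$ non-zero
entries, so the cost is at least $R(N-1)+r\max(0,N-r2^R)$. As $R\ge r$, this is at least $(2-o(1))Nr$
when $r\le\frac13\lg N$. Is there a true change of behavior near $r=\lg n$? For $r=2$ we only know that
the optimal size over $\Q$ lies between $3n-2$ and $4n-4$.

\paragraph{Finite Fields} Finite fields have improper hitting sets of size $nr$, but they have no
discrete valuations, so we cannot choose the code on the diagonals freely. Do they have proper hitting
sets of size $(2-\Omega(1))nr$ for some $r=o(n)$?

\paragraph{Removing the Prime} The only randomized step in our construction is finding $p$. For hitting
sets, this step could be avoided given an explicit matrix of strength $D$ and cost $(1+o(1))DN$ over a
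prime field of size $\poly(N)$. Is there such a construction?

\paragraph{The Second-Order Term} We have not tried to optimize the exponent of $\eps$ in
\eqref{eq:range}. Can the lower bound $nr+n-r$ be attained over $\Q$, at least up to an additive
$\O(n)$?

\begin{thebibliography}{GRSZ26}

\bibitem[ALR18]{ALR18} D. Augot, P. Loidreau and G. Robert. Generalized Gabidulin codes over fields of
any characteristic. \textit{Designs, Codes and Cryptography} 86, 2018.

\bibitem[BBC26]{BBC26} M. Bonini, E. Byrne and G. Cotardo. Constructions of rank-metric codes of small
tensor rank. arXiv:2605.21784, 2026.

\bibitem[BC]{BC} E. Byrne and G. Cotardo. Constructions of perfect bases for classes of 3-tensors.
\textit{Linear Algebra and its Applications}.

\bibitem[BHP01]{BHP01} R. C. Baker, G. Harman and J. Pintz. The difference between consecutive primes,
II. \textit{Proc. London Math. Soc.} 83, 2001.

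\bibitem[BNRS19]{BNRS19} E. Byrne, A. Neri, A. Ravagnani and J. Sheekey. Tensor representation of
rank-metric codes. \textit{SIAM J. Applied Algebra and Geometry} 3, 2019.

\bibitem[CW79]{CW79} J. L. Carter and M. N. Wegman. Universal classes of hash functions.
\textit{J. Computer and System Sciences} 18, 1979.

\bibitem[Del78]{Del78} P. Delsarte. Bilinear forms over a finite field, with applications to coding
theory. \textit{J. Combinatorial Theory A} 25, 1978.

\bibitem[Dix82]{Dix82} J. D. Dixon. Exact solution of linear equations using $p$-adic expansions.
\textit{Numerische Mathematik} 40, 1982.

\bibitem[EHNS21]{EHNS21} Y. El Maazouz, M. A. Hahn, A. Neri and M. Stanojkovski. Valued rank-metric
codes. arXiv:2104.03216, 2021.

\bibitem[ENP11]{ENP12} Y. C. Eldar, D. Needell and Y. Plan. Unicity conditions for low-rank matrix
recovery. arXiv:1103.5479, 2011.

\bibitem[FS12]{FS12} M. A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and
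compressed sensing. \textit{STOC}, 2012. arXiv:1111.0663.

\bibitem[Gab85]{Gab85} E. M. Gabidulin. Theory of codes with maximum rank distance. \textit{Problems of
Information Transmission} 21, 1985.

\bibitem[GG13]{GG} J. von zur Gathen and J. Gerhard. \textit{Modern Computer Algebra}, third edition.
Cambridge University Press, 2013.

\bibitem[GRSZ26]{GRSZ26} Z. Guo, R. Raj, C. Shangguan and Z. Zhang. Explicit rank extractors and
subspace designs via function fields, with applications to strong blocking sets. ECCC TR26-058, 2026.

\bibitem[Gur94]{Gur94} R. M. Guralnick. Invertible preservers and algebraic groups. \textit{Linear
Algebra and its Applications} 212/213, 1994.

\bibitem[HS80]{HS80} J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute.
\textit{STOC}, 1980.

\bibitem[KB79]{KB79} R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite
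normal forms of an integer matrix. \textit{SIAM J. Computing} 8, 1979.

\bibitem[Kru77]{Kru77} J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions,
with application to arithmetic complexity and statistics. \textit{Linear Algebra and its Applications}
18, 1977.

\bibitem[LLL82]{LLL82} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz. Factoring polynomials with rational
coefficients. \textit{Mathematische Annalen} 261, 1982.

\bibitem[NS97]{NS97} P. Nguyen and J. Stern. Merkle-Hellman revisited: a cryptanalysis of the
Qu-Vanstone cryptosystem based on group factorizations. \textit{CRYPTO}, 1997.

\bibitem[Rot91]{Rot91} R. M. Roth. Maximum-rank array codes and their application to crisscross error
correction. \textit{IEEE Trans. Information Theory} 37, 1991.

\bibitem[Rot96]{Rot96} R. M. Roth. Tensor codes for the rank metric. \textit{IEEE Trans. Information
Theory} 42, 1996.

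\bibitem[Win77]{Win77} S. Winograd. Some bilinear forms whose multiplicative complexity depends on the
field of constants. \textit{Mathematical Systems Theory} 10, 1977.

\bibitem[Xu18]{Xu18} Z. Xu. The minimal measurement number for low-rank matrix recovery. \textit{Applied
and Computational Harmonic Analysis} 44, 2018. arXiv:1505.07204.

\end{thebibliography}

\end{document}
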